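# Bandit Quickest Detection of a Moving Anomaly: A Phase Transition in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A steerable sensor monitors $N$ locations, one beam at a time, and must quickly detect the appearance of an anomaly. If the anomaly stays still, adaptive steering is known to reduce the delay by a factor of order $N$ at low false alarm rates. We ask how much of this gain survives when the anomaly performs a random walk. On the line all of it survives. In three or more dimensions only a constant factor survives, however strong or slow the anomaly is. In the plane there is a phase transition in $\delta^2/\sigma^2$, the ratio of the anomaly's squared intensity to its diffusivity. We prove that every detector gains at most $N^{\kappa+o(1)}$, for an explicit function $\kappa$ of this ratio. We then give a detector whose gain exponent tends to $\min(\kappa,1)$ as the number of measurements per move grows. In that limit the critical ratio, above which the delay per unit of log false alarm time stays bounded in $N$, is exactly $27\pi/2$.

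## 1 Introduction

Gopalan, Lakshminarayanan and Saligrama [GLS21] introduced bandit quickest changepoint detection, in which a learner chooses what to measure as well as when to raise an alarm. They showed that, at low false alarm rates, not knowing where to look costs only a constant factor. The learner finds an informative action once and keeps playing it. They left the case of Markovian dynamics open. We show that it has a qualitatively different answer.

*Example Scenario.* The motivating example of [GLS21] is a surveillance sensor that can cover many locations with a diffuse beam at low signal-to-noise ratio, or few with a narrow beam. Suppose that the intruder moves. The sensor can now lose it, and the longer it stays lost, the larger the region to be searched. Finding the informative action becomes a recurring expense, and it enters the leading term of the delay.

We make the following contributions.

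**Information-theoretic Lower Bound.** We bound the energy that any sensing rule can collect from a diffusing anomaly. In the plane, the gain over non-adaptive sensing is at most $N^{\kappa}\log^2N$, up to a constant. The exponent solves a variational problem, and $\kappa<1$ exactly when $\delta^2/\sigma^2<27\pi/2$.

**Expanding-Search Change Detector (ESCD).** We give a detector that matches this exponent, and this critical value, when the sensor takes many measurements between moves of the anomaly. It also shows that a phase transition occurs for every number of measurements per move, including one.

**The Role of Dimension.** For all parameter values, the gain is of order $N$ on the line and of order $1$ in dimension three or more.

## 2 Related Work

For a fixed post-change parameter, first-order optimal detection with controlled sensing was achieved by Veeravalli, Fellouris and Moustakides [VFM23]. Multi-stream versions are treated in [XMM21, HGBV26, KHH26], and [HK26] is a recent survey. In these results the leading term is that of an oracle who knows where to look. Detection of moving anomalies has been studied for Markov paths [RZV20] and for worst-case paths [RMV20], with all sensors observed at all times.

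McCulloch and Nahum [MN26] study Bayesian tracking of a diffusing target from noisy measurements made throughout space, using renormalization arguments and simulation. They find that optimal tracking always succeeds in the plane, and that a transition appears in dimension three. Under our sensing constraint the transition occurs in the plane. Search with noise that depends on the beam size is studied in [KSJ16] for targets of constant velocity, and [NWH14] proposes adaptive allocation rules for dynamic targets.

Several of our tools are classical. Searching for a diffusing target is an old subject [Hel72, Sto75]. Tilting a diffusion by an eigenfunction goes back to Donsker and Varadhan [DV75]. Ground states that are flat on the support of the potential arise when an eigenvalue is maximized under an integral constraint [Har84]. We also use Lai's window argument [Lai98] and scanning by repeated sequential tests [LPXG11]. To our knowledge, the delay exponent, the critical constant and the dependence on dimension found here are new.

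## 3 Problem Setup

**General Setup.** The torus $(\mathbb R/n\mathbb Z)^d$ is divided into $N=n^d$ unit cells, and $[\xi]$ denotes the cell containing $\xi$. The anomaly has a finitely supported footprint $g:\mathbb Z^d\to[0,\infty)$, with total intensity $\delta=\sum_jg(j)>0$. In round $t$ the learner chooses a nonempty set of cells $A_t$, the *beam*, and observes
$$X_t=\mu(A_t,\xi_t)\mathbf 1\{t\ge\nu\}+W_t,\qquad \mu(A,\xi)=|A|^{-1/2}\sum_{j\in A}g(j-[\xi]).$$
Here $\nu$ is the changepoint, $\xi_t$ is the anomaly's position, and the $W_t$ are independent standard normal variables. When $g$ is a multiple of an indicator and $\xi_t$ is constant, this is the illustrative model of [GLS21].

Rounds are grouped into consecutive *epochs* of $w\ge1$ rounds. The anomaly appears at an unknown point $x$. At each later epoch boundary it moves by an independent $\mathcal N(0,\sigma^2wI)$ step, where $\sigma>0$. Thus $\sigma^2$ is its variance per round and coordinate, and $w$ is the number of measurements per move.

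The learner knows $g,\sigma,w$. A detector consists of a causal, possibly randomized, sensing rule and a stopping time $\tau\ge1$. It is *non-adaptive* if its beams do not depend on the observations.

**Notation.** Constants $c,C>0$ may change from line to line. They never depend on $N$ or on the false alarm level. We write
$$q=\frac{\delta^2}{2\sigma^2}.$$
Young's inequality gives, for every beam,
$$\sum_{\text{cells }x}\mu(A,x)^2\le\delta^2. \tag{1}$$

**Objective Specification.** As in [VFM23], we use Lorden's criterion [Lor71]:
$$\mathcal J(N,\gamma)=\inf_{\mathbb E_\infty\tau\ge\gamma}\ \sup_{\nu,x}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,x}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$
The infimum is over detectors, and $\mathcal F_t$ is the learner's history. Performance at low false alarm rates is measured by the *slope*
$$s(N)=\limsup_{\gamma\to\infty}\frac{\mathcal J(N,\gamma)}{\log\gamma}.$$

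The beam covering all cells sees mean $\delta/\sqrt N$ wherever the anomaly is. Take blocks of $\lceil 8N\delta^{-2}\log\gamma\rceil$ such observations, and stop when a standardized block sum exceeds $\sqrt{2\log\gamma}$. This non-adaptive detector has $\mathbb E_\infty\tau\ge\gamma$ and delay $O(N\log\gamma)$. By Theorem 2 below, no non-adaptive detector has a delay of smaller order. We therefore call $N/s(N)$ the *gain from adaptivity*.

**The Exponent.** For $\psi:\mathbb R^2\to\mathbb R$, define
$$\mathcal E(\psi)=\frac12\int\Big|\nabla\psi+\frac y2\psi\Big|^2dy,\qquad 
\kappa(q)=\inf_{\|\psi\|_2=1}\Big\{\mathcal E(\psi)+q\|\psi\|_\infty^2\Big\}. \tag{2}$$
The infimum is over bounded $\psi\in H^1$ with $|y|\psi\in L^2$.

Appendix A solves this problem. For $\lambda>0$, let $u_\lambda(s)=U(-\lambda,1,s)$ be Tricomi's confluent hypergeometric function, and let $s_\lambda$ be the largest root of $2u_\lambda'=u_\lambda$. Then $\kappa$ is the inverse of
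$$Q(\lambda)=\pi s_\lambda\Big(2\lambda+1-\frac{s_\lambda}4\Big).$$
Since $u_1(s)=s-1$, we have $s_1=3$ and $Q(1)=27\pi/4$.

**Informal Statement of Our Results.**

**Theorem 1 (informal).** *The optimal slope behaves as follows.*

| Setting | $s(N)$ |
|---|---|
| $d=1$, all parameters | $\Theta(1)$ |
| $d=2$, $\delta^2/\sigma^2>27\pi/2$, $w$ large enough | $\Theta(1)$ |
| $d=2$, $\delta^2/\sigma^2\le27\pi/2$ | $N^{1-\kappa(q)+o(1)}$, as $N\to\infty$ and then $w\to\infty$ |
| $d\ge3$, all parameters | $\Theta(N)$ |

## 4 Fundamental lower bounds for a moving anomaly

**Theorem 2.** *For every $d,g,\sigma,w$ there is $c>0$ such that the following hold for all large $n$ and all $\gamma\ge N^2$.*

1. *In every dimension, $\mathcal J(N,\gamma)\ge c\,(N+\log\gamma)$.*
2. *If $d=2$, then*
$$\mathcal J(N,\gamma)\ge c\,\frac{N^{1-\kappa(q)}}{\log^2N}\,\log\gamma .$$
3. *If $d\ge3$, then $\mathcal J(N,\gamma)\ge c\,N\log\gamma$. Non-adaptive detectors obey this bound in every dimension.*

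**Information Structure.** The two terms of (2) are the two prices that the anomaly pays for going unnoticed. Suppose that after time $t$ its displacement, divided by $\sigma\sqrt t$, has density $\psi^2$. Per unit of $\log t$, this atypical motion costs relative entropy $\mathcal E(\psi)$. Making the observations look like noise costs at most $q\|\psi\|_\infty^2$ more, because the sensor can do no better than aim at the likeliest cells.

**Proof Sketch for Theorem 2.** We compare the true process with one in which the observations are pure noise and the anomaly moves independently of them, with the optimal profile $\psi$. Adaptivity is useless under this reference law. The comparison shows that, from any state, the anomaly escapes notice for order $N$ rounds with probability at least $cN^{-\kappa}$.

A renewal argument then limits the expected energy collected in $N$ rounds to $CN^\kappa\log^2N$. An alarm requires energy of order $\log\gamma$. For $d\ge3$ the walk is transient, and the escape probability is bounded below by a constant. Appendix B has the full proof.

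## 5 The ESCD Algorithm

Let $d=2$. We measure time in *periods* of $w'$ rounds, where $w'$ is a multiple of $w$, and length in units of $\ell=\sigma\sqrt{w'}$. In these units the anomaly is a sampled standard Brownian motion.

The detector is built from *probes*. A probe is aimed at a point, inspects its neighborhood, and answers YES or NO. The base probe $\mathrm{Probe}_0$ lasts one period. In the version that attains the critical constant, it runs short sequential tests on a succession of small square beams.

The detector keeps a centre $z_0$, its last point of contact, and a clock $k$. It aims at a random point at distance of order $\sqrt k$ from $z_0$. When $k$ is large, false answers of the base probe far outnumber true ones. Contacts are therefore checked by probes of higher grade, which accept a contact only after finding the anomaly again eleven times.

The inputs are an exponent $\lambda\in(0,1]$, a search profile $V$, and constants $T_0,\varepsilon,\varepsilon',\rho$. They are chosen in the appendix and do not depend on $N$ or $\gamma$. Put
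$$p=\frac{12}{\lambda},\quad T_{i+1}=T_i^{10},\quad k_*=T_0^p,\quad H=\lfloor\varepsilon'N\rfloor,\quad m=\lceil\varepsilon H^\lambda\rceil,\quad r=\Big\lceil\frac{4\log\gamma}{\rho m}\Big\rceil .$$

> **Algorithm 1 (ESCD).**
>
> **Step of grade $i$ from state $(z_0,k)$.** Draw $Y$ with density proportional to $V$. Run $\mathrm{Probe}_i$ at $z=z_0+\sqrt k\,Y$, and add its duration to $k$.
>
> **$\mathrm{Probe}_{i+1}$ at $z$** (with its own centre and clock).
> 1. Run $\mathrm{Probe}_i$ at $z$. If it says NO, return NO.
> 2. Perform the following *search* eleven times. Set the centre to the aim point of the latest grade-$i$ YES, and the clock to $T_i^8$. Take steps of grade $i$ until one says YES. If the clock reaches $T_i^9$ without a YES, return NO.
> 3. Return YES.
>
> **Frame** (exactly $H$ periods; an unfinished step is discarded).
> 1. Choose $z_0$ uniformly on the torus, and set $k=\varepsilon H$.
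> 2. Repeatedly take a step of the grade $i$ for which $T_i^p\le k<T_{i+1}^p$. If it says YES, reset $(z_0,k)$ to $(z,k_*)$.
> 3. Flag the frame if it contained at least $m$ resets.
>
> **Stopping rule.** Run successive blocks of $r$ frames. Stop after the first block with at least $\rho r/2$ flagged frames.

### 5.1 Theoretical guarantees for the ESCD algorithm

**Theorem 3 (False alarm and detection delay).** *There is an absolute constant $C_*$ with the following property. Let $d=2$, and suppose that either*

*(a) $0<\lambda\le1$, $\lambda<\kappa(q)$, and $w\ge w_0$ for a suitable $w_0=w_0(g,\sigma,\lambda)$; or*

*(b) $\lambda=1$ and $\delta^2\ge C_*\sigma^2$, with $w\ge1$ arbitrary.*

*Then Algorithm 1 can be tuned so that, for all large $n$ and all $\gamma\ge2$:*

1. *(Time to false alarm) $\mathbb E_\infty\tau\ge\gamma$.*
2. *(Detection delay) Its Lorden delay is at most $C\,(N+N^{1-\lambda}\log\gamma)$.*

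*For $d=1$ and all $g,\sigma,w$, we have $\mathcal J(N,\gamma)\le C(N^2+\log\gamma)$ for the same range of $n$ and $\gamma$.*

**Optimality.** Fix $\sigma$ and the shape $g/\delta$ in the plane. Let $\Theta_c(w)$ be the infimum of the ratios $\delta^2/\sigma^2$ for which $s(N)$ stays bounded as $N\to\infty$. Boundedness is monotone in $\delta$, since a learner can simulate a weaker signal by rescaling and adding noise. Theorems 2 and 3 immediately give the following.

**Corollary 4.** *In the plane, $27\pi/2\le\Theta_c(w)\le C_*$ for every $w\ge1$, and*
$$\lim_{w\to\infty}\Theta_c(w)=\frac{27\pi}2 .$$
*Moreover, for all $g$ and $\sigma$,*
$$\lim_{w\to\infty}\liminf_{N\to\infty}\frac{\log s(N)}{\log N}=\lim_{w\to\infty}\limsup_{N\to\infty}\frac{\log s(N)}{\log N}=\big(1-\kappa(q)\big)^+ .$$
*Whenever Theorem 3 applies with $\lambda=1$, we have $\mathcal J(N,\gamma)\asymp N+\log\gamma$, uniformly over $\gamma\ge N^2$.*

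**Benefits of Adaptivity.** The planar exponent depends on the footprint only through its total intensity. Below the critical ratio, every detector is polynomially slower than an oracle who sees the anomaly's position. Thus the oracle benchmark attained in the static theory is out of reach.

**Sketch of the Proof of Theorem 3.** The profile $V$ is dual to the optimizer in (2). It yields a Lyapunov function of order $k^\lambda$, which shows that a lost anomaly stays lost for $k$ periods with probability $O(k^{-\lambda})$.

We use this bound at two levels. Inside a probe, it shows that true contacts survive confirmation. False contacts can therefore be made arbitrarily rare at an arbitrarily small total loss of search efficiency. Inside a frame, it shows that order $N^\lambda$ resets occur with constant probability. Without an anomaly, the same event has probability $e^{-cN^\lambda}$. Appendix C has the full proof.

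# Appendix

## A The exponent $\kappa$

We use the following facts from [DLMF, §§13.2–13.3]. The function $u=u_\lambda$ solves
$$su''+(1-s)u'+\lambda u=0\quad\text{on }(0,\infty).$$
As $s\to\infty$, it satisfies $u(s)\sim s^\lambda$ and $u^{(j)}(s)=O(s^{\lambda-j})$.

**Lemma 1.** *The function $\kappa$ is a continuous increasing bijection of $(0,\infty)$, with inverse $Q$. For $q=Q(\lambda)$, the infimum in (2) is attained at*
$$\psi_\lambda(y)\propto h\big(\max\{|y|^2/2,\ s_\lambda\}\big),\qquad h(s)=e^{-s/2}u_\lambda(s).$$
*This function is positive, and $\nabla\log\psi_\lambda$ is globally Lipschitz.*

*Proof.* The function $h$ solves
$$(sh')'+\Big(\lambda+\frac12-\frac s4\Big)h=0, \tag{3}$$
and $h>0>h'$ for large $s$.

Suppose that $h'$ has no zero. Then $u>0$ everywhere, and $se^{-s}u'(s)=\lambda\int_s^\infty e^{-t}u(t)\,dt$. Hence $u'(s)\ge c/s$ near $0$, which forces $u\to-\infty$ there, a contradiction. So $h'$ has a largest zero, which is $s_\lambda$. On $[s_\lambda,\infty)$ the function $h$ is positive and decreasing, and $h''(s_\lambda)\le0$. By (3),
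$$V_\lambda(y):=\Big(\lambda+\frac12-\frac{|y|^2}8\Big)\mathbf 1\{|y|^2\le2s_\lambda\}\ \ge0 .$$
Direct integration gives $\int V_\lambda=Q(\lambda)$.

Integration by parts shows that $\mathcal E$ is the quadratic form of $\mathsf H=-\frac12\Delta+\frac18|y|^2-\frac12$. The function $\psi_\lambda$ has a Lipschitz gradient, and
$$(\mathsf H+V_\lambda)\psi_\lambda=\lambda\psi_\lambda\quad\text{a.e.}$$
This follows from (3) outside the disc $|y|^2\le 2s_\lambda$, and from the definition of $V_\lambda$ inside it. Thus, for smooth compactly supported $\chi$,
$$\mathcal E(\chi)+\int V_\lambda\chi^2-\lambda\int\chi^2=\frac12\int\psi_\lambda^2\,\big|\nabla(\chi/\psi_\lambda)\big|^2\ge0 .$$
By density, every $\chi$ admissible in (2) satisfies
$$\mathcal E(\chi)+Q(\lambda)\|\chi\|_\infty^2\ \ge\ \mathcal E(\chi)+\int V_\lambda\chi^2\ \ge\ \lambda .$$
Both inequalities are equalities at $\psi_\lambda$, which takes its maximum value throughout the disc. Hence $\kappa(Q(\lambda))=\lambda$.

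By (2), $\kappa$ is concave and nondecreasing. Taking $\psi\propto e^{-|y|^2/4}$ gives $\kappa(0)=0$. Since $\kappa$ is unbounded, it is strictly increasing, and it is continuous on $(0,\infty)$. Finally, $\nabla\log\psi_\lambda$ is continuous, vanishes in the disc, and equals $(u'/u-\frac12)y$ outside it. The stated asymptotics show that it is Lipschitz. ∎

The upper bound needs a smooth version of the eigenfunction. Let $\mathcal L=\frac12\Delta-\frac12y\cdot\nabla$.

**Lemma 2.** *Let $0<\lambda\le1$ and $\lambda<\kappa(S)$. There exist $\beta\in(\lambda,\lambda+1)$, $c_0>0$, a Lipschitz compactly supported $V\ge0$ with $0<\int V\le S$, and a smooth $\varphi$, such that*
$$\varphi\asymp(1+|y|^2)^\beta,\qquad|\nabla\varphi|\le\frac{C\varphi}{1+|y|},\qquad\mathcal L\varphi+\lambda\varphi\le(V-c_0)\varphi .$$

*Proof.* Choose $\beta\in(\lambda,\lambda+1)$ with $Q(\beta)<S$, and put $\varphi_0=e^{|y|^2/4}\psi_\beta$. Outside a disc, $\varphi_0$ is a multiple of $u_\beta(|y|^2/2)$, so it satisfies the first two estimates. It also satisfies $\mathcal L\varphi_0+\beta\varphi_0=V_\beta\varphi_0$ a.e.

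For small $\epsilon_0>0$, choose $V$ as in the statement with $V(y)\ge\sup_{|z|\le\epsilon_0}V_\beta(y+z)$. Let $\varphi=\varphi_0*\chi$, where $\chi$ is a smooth probability density supported in $\{|z|\le\epsilon\}$ and $\epsilon\le\epsilon_0$. The first two estimates persist, and
$$\mathcal L\varphi(y)=\big((\mathcal L\varphi_0)*\chi\big)(y)-\frac12\int z\cdot\nabla\varphi_0(y-z)\,\chi(z)\,dz\le\big(V(y)-\beta+C\epsilon\big)\varphi(y).$$
Take $\epsilon$ small and $c_0=(\beta-\lambda)/2$. ∎

## B Proof of Theorem 2

Extend the sensing rule arbitrarily beyond $\tau$. The *energy* of a set of post-change rounds is the sum of $\mu(A_t,\xi_t)^2$ over them. By (1), each round has energy at most $\delta^2$. In this appendix, $\ell^2=\sigma^2w$, $L=\lfloor N/\ell^2\rfloor$ and $\kappa=\kappa(q)$.

**Lemma 3.** *Condition on the whole past, including the anomaly's path, at the end of a post-change epoch. The energy $Z$ of the next $L$ epochs satisfies $\mathbb EZ\le CG_N$, where $G_N=N^\kappa\log^2N$ for $d=2$, and $G_N=1$ for $d\ge3$.*

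*Proof.* **Step 1: A reference law.** Let $d=2$ and $\psi=\psi_\kappa$. Under the true conditional law $\mathbb P$, the displacement after $j$ moves is $\ell B_j$, where $B$ is a standard Brownian motion. The process $Y_s=e^{-s/2}B_{e^s}$ solves $dY=-\frac12Y\,ds+d\widetilde B$, with $Y_0$ standard normal and $\widetilde B$ a Brownian motion.

Define a law $\mathbb Q$ as follows. The process $Y$ is the stationary solution of
$$dY=\nabla\log\psi(Y)\,ds+d\widetilde B,$$
whose marginal density is $\psi^2$. The observations are pure noise, independent of $Y$, and the same sensing rule is applied to them. Girsanov's theorem and the chain rule give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathrm{KL}\big(\psi^2\,\|\,\mathcal N(0,I)\big)+\mathcal E(\psi)\log L+\tfrac12\mathbb E_{\mathbb Q}Z .$$
The first term is a finite constant.

Under $\mathbb Q$, the displacement after $j\le L$ moves, reduced modulo $n$, has at $z\in[-n/2,n/2]^2$ the density
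$$\sum_{i\in\mathbb Z^2}\frac1{\ell^2j}\,\psi^2\Big(\frac{z+ni}{\ell\sqrt j}\Big)\le\frac{\|\psi\|_\infty^2}{\ell^2j}+\frac CN .$$
For the terms $i\ne0$ we used $\psi^2(y)\le C|y|^{-4}$ and $\ell^2j\le n^2$. The beams are independent of the path under $\mathbb Q$, so (1) gives
$$\tfrac12\mathbb E_{\mathbb Q}Z\le\frac{w\delta^2}2\sum_{j=1}^L\Big(\frac{\|\psi\|_\infty^2}{\ell^2j}+\frac CN\Big)\le q\|\psi\|_\infty^2\log L+C .$$
By Lemma 1, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa\log N+C$.

**Step 2: Escape.** Take $K=C\log^2N$ with $C$ large. Markov's inequality gives $\mathbb Q(Z\le K)\ge1-1/\log N$. For any event $E$, data processing gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2. \tag{4}$$
Therefore $\mathbb P(Z\le K)\ge p_N:=cN^{-\kappa}$, uniformly over the past.

For $d\ge3$, let $\mathbb Q$ keep the true law of the path and use pure-noise observations. The density after $j$ moves is at most $(1/(\ell\sqrt j)+1/n)^d\le C(j^{-d/2}+1/N)$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E_{\mathbb Q}Z\le C$. The same argument now works with $K$ and $p_N$ positive constants.

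**Step 3: Renewal.** Divide the future epochs into consecutive runs, each ending with the first epoch at which its energy exceeds $K$. A run has energy at most $K+w\delta^2$. By Step 2, given its past, it lasts more than $L$ epochs with probability at least $p_N$. The expected number of runs meeting the first $L$ epochs is thus at most $1/p_N$, and $\mathbb EZ\le(K+w\delta^2)/p_N$. ∎

*Proof of Theorem 2.* Consider a detector with $\mathbb E_\infty\tau\ge\gamma$ and finite delay $J\ge1$. Put $h=w\lceil2J/w\rceil\le CJ$. If $h>\gamma^{3/4}$, then $h\ge N\gamma^{1/4}\ge cN\log\gamma$, which implies every claim. So assume $h\le\gamma^{3/4}$.

There is $\nu\in\{1,h+1,2h+1,\dots\}$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and
$$\mathbb P_\infty(\tau<\nu+h\mid\tau\ge\nu)\le2h/\gamma .$$
Otherwise, summing a geometric series would give $\mathbb E_\infty\tau\le\gamma/2$.

Let the anomaly appear at time $\nu$ at a uniformly random point. Let $P_1$ be the joint law of its path and the learner's history up to round $\nu+h-1$, conditional on $\tau\ge\nu$. Let $P_0$ be the corresponding law when the anomaly emits no signal. For $E=\{\tau<\nu+h\}$, Markov's inequality gives $P_1(E)\ge\frac12$, while $P_0(E)\le2\gamma^{-1/4}\le\frac14$.

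Under $P_0$, the position in each round is uniform and independent of the beam. Pinsker's inequality and (1) give
$$\tfrac18\le\mathrm{KL}(P_0\|P_1)\le\frac{\delta^2h}{2N},$$
so $h\ge cN$. In the other direction, (4) gives
$$c\log\gamma\le\mathrm{KL}(P_1\|P_0)=\tfrac12\mathbb E_{P_1}\sum_{t=\nu}^{\nu+h-1}\mu(A_t,\xi_t)^2 .$$
The right side is at most $\delta^2h/2$, which proves part 1.

For $d\ge2$, apply Lemma 3 to successive groups of $L$ epochs following the first epoch. The right side is then at most $CG_N(1+h/N)\le CG_Nh/N$. This proves part 2 and the first claim of part 3.

For a non-adaptive detector, the position is uniform and independent of the beam under $P_1$ as well. The right side is then at most $\delta^2h/(2N)$. ∎

## C Proof of Theorem 3

### C.1 Preliminaries on probes

Until Step 3 of Section C.3, we work on the infinite plane, in the units of Section 5. The anomaly's displacement at the start of period $j\ge0$ is $B_j$, for a standard Brownian motion $B$. During that period its displacements are values $B_s$ with $j\le s<j+1$.

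**Definition.** A *$(T,S,\alpha,\eta)$-probe* is a procedure that can be aimed at any $z\in\mathbb R^2$, uses only fresh observations and randomness, and has the following properties.

- **(P1)** It takes a whole number $D\in[1,T]$ of periods. Its beams lie within distance $T$ of $z$, and receive no signal from an anomaly farther than $T$ from $z$.
- **(P2)** On pure noise, $\mathbb P(\mathrm{YES})\le\alpha$ and $\mathbb ED\le1+\eta$.
- **(P3)** For every starting position $x$ of the anomaly,
$$\int_{|z-x|\le T}\mathbb P_x(\text{the probe at }z\text{ says YES})\,dz\ge S .$$

Thus $S$ is the area that one call effectively sweeps.

**Proposition 5.** *Let $0<\lambda\le1$ and $\lambda<\kappa(S_0)$. There is $T_*=T_*(\lambda,S_0)$ with the following property. If $T_0\ge T_*$ and $\mathrm{Probe}_0$ is a $(T_0,S_0,T_0^{-30p},0)$-probe, then conclusions 1 and 2 of Theorem 3 hold for suitable $\varepsilon,\varepsilon',\rho$.*

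We prove this in Sections C.1–C.3 and construct base probes in Section C.4.

Fix $S_*<S_0$ with $\lambda<\kappa(S_*)$. Take $V,\varphi,\beta,c_0$ from Lemma 2 with $S=S_*$, and let $V$ be supported in $\{|y|\le R\}$. Unless stated otherwise, constants now depend only on these choices. Define
$$F(k,x)=k^\lambda\varphi(x/\sqrt k),\qquad\eta_*=\min\Big\{\frac12,\ \frac{c_0}{4\|V\|_\infty}\Big\}.$$
By Lemma 2,
$$F\asymp k^{\lambda-\beta}(k+|x|^2)^\beta\ge(k+|x|^2)^\lambda, \tag{5}$$
$$\big(\partial_k+\tfrac12\Delta\big)F\le\frac{V(x/\sqrt k)-c_0}{k}\,F. \tag{6}$$

Consider one step with clock $k$. Put the centre at the origin, and let the anomaly start at $x$. Write $B$ for its Brownian displacement from that moment, and $z$ for the aim point. Set
$$M=\sup_{s\le T}|B_s|,\qquad\mathcal N=\{|z-x|\le T+M\}.$$
The point $z$ is independent of $B$ and has density at most $C/k$. Together with the reflection principle, this gives
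$$\mathbb P(\mathcal N\mid B)\le\frac{C(T+M)^2}{k},\qquad\mathbb P(M>T)\le4e^{-T/4}. \tag{7}$$
Outside $\mathcal N$ the probe sees pure noise, so (P2) holds there conditionally on $(z,B)$.

**Lemma 4 (One step).** *Suppose that the probe has $S\ge S_*$ and $\eta\le\eta_*$, that $T$ is large enough, and that $k\ge T^8$. Then, for every $x$, we have $\mathbb ED\le2$ and*
$$\mathbb E\big[F(k+D,x+B_D);\ \mathrm{NO}\big]\le\Big(1-\frac{c_0}{2k}\Big)F(k,x).$$

*Proof.* By (P2) and (7), $\mathbb ED\le1+\eta+CT^3/k\le2$.

Write $F=F(k,x)$ and $v=V(x/\sqrt k)$. The functions $\log F$, $\log(F/k)$ and $V(x/\sqrt k)$ have $k$-derivatives bounded by $C/k$ and gradients bounded by $C/\sqrt k$. Along the path $(k+s,x+B_s)$, $s\le T$, each therefore changes by at most
$$\Gamma=C(T+M)/\sqrt k .$$
Also $\mathbb E[\Gamma e^\Gamma]\le CT/\sqrt k$.

The duration $D$ is a bounded stopping time for the filtration of $B$, enlarged at time zero by $z$, the observation noise and the probe's randomness. Itô's formula and (6) give
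$$\begin{aligned}\mathbb EF(k+D,x+B_D)&\le F+\frac Fk\,\mathbb E\big[D(v-c_0)+CT\,\Gamma e^\Gamma\big]\\&\le F+\frac Fk\Big(v-c_0+\|V\|_\infty\eta+\frac{CT^3}{\sqrt k}\Big).\end{aligned}$$

On $\{|z-x|\le T\}$, the density of $z$ is at least $(v-CT/\sqrt k)^+/(k\int V)$. Since $\int V\le S$, property (P3) gives
$$\mathbb P(\mathrm{YES},\ |z-x|\le T)\ge\frac{v-CT/\sqrt k}{k}.$$
Using $F(k+D,x+B_D)\ge(1-\Gamma)F$, we obtain
$$\mathbb E\big[F(k+D,x+B_D);\mathrm{YES}\big]\ge F\Big(\frac{v-CT/\sqrt k}k-\mathbb E\Gamma\cdot\frac{CT^2}k\Big)\ge\frac Fk\Big(v-\frac{CT^3}{\sqrt k}\Big).$$
Subtract this from the bound on the full expectation. The claim follows from $\|V\|_\infty\eta\le c_0/4$ and $T^3/\sqrt k\le1/T$. ∎

The next lemma is what preserves the sharp constant at all scales.

**Lemma 5 (Confirmation).** *Under the hypotheses of Proposition 5, with $T_*$ large enough, $\mathrm{Probe}_i$ is a $(T_i,S_*,T_i^{-30p},\eta_*)$-probe for every $i$.*

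*Proof.* We show by induction that it is a $(T_i,S_i,T_i^{-30p},\eta_i)$-probe, where
$$S_{i+1}=S_i-CT_i^{-\lambda},\qquad\eta_{i+1}=\eta_i+T_i^{-1},\qquad\eta_0=0 .$$
For $T_*$ large, $S_i\ge S_*$ and $\eta_i\le\eta_*$ for all $i$. Assume the claim for $i$, and write $T=T_i$ and $\alpha=T^{-30p}$.

*(P1).* Each search takes at most $T^9$ periods and moves the centre by at most $RT^{9/2}$. The new duration is at most $T+11T^9$, and the new radius is at most $T+11RT^{9/2}$. Both are at most $T^{10}$.

*(P2).* On pure noise, each search ends in YES with conditional probability at most $T^9\alpha$. Since $30p\ge99$, we have $(T^9\alpha)^{11}\le(T^{10})^{-30p}$. The mean duration increases by at most $\alpha T^{10}\le1/T$.

*(P3).* Suppose that a search starts with the anomaly within $3T$ of its centre. By (5), the initial value of $F$ is at most $CT^{8\lambda}$. By Lemma 4, the process $F\cdot\mathbf 1\{\text{no YES so far}\}$ is a supermartingale over the steps. If the search times out, then $F\ge cT^{9\lambda}$. So it times out with probability at most $CT^{-\lambda}$.

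A step can say YES and leave the anomaly farther than $3T$ from its aim point only if $M>T$, or if it says YES outside $\mathcal N$. Over the whole search this has probability at most $T^9(4e^{-T/4}+\alpha)\le T^{-\lambda}$. Hence, with probability at least $1-CT^{-\lambda}$, the search ends in YES with the anomaly within $3T$ of the next centre.

Now consider the initial call of $\mathrm{Probe}_i$, with $|z-x|\le T$. If it says YES and $M\le T$, the first search starts with the anomaly within $2T$ of its centre. All eleven searches then succeed with probability at least $1-CT^{-\lambda}$. The integral in (P3) for the new probe is therefore at least
$$\big(S_i-4\pi T^2e^{-T/4}\big)\big(1-CT^{-\lambda}\big)\ge S_i-C'T^{-\lambda}.\qquad∎$$

A step of a frame with clock $k$ uses the grade $i$ with $T_i^p\le k<T_i^{10p}$. Its parameters $T=T_i$ and $\alpha=T_i^{-30p}$ thus satisfy
$$k\ge T^8,\qquad T^6\le k^{\lambda/2},\qquad\alpha\le k^{-3}. \tag{8}$$

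### C.2 Time to false alarm

Fix any positive $\varepsilon,\varepsilon',\rho$, and take $n$ so large that $\varepsilon H\ge k_*$ and $\rho m\ge4\log2$.

Suppose there is no anomaly. After the start of a frame, or after a reset, the successive clocks are at least $k_*,k_*+1,\dots$. By (8), the conditional probability of a further reset is at most $\sum_{j\ge0}(k_*+j)^{-3}\le e^{-1}$. So a frame is flagged with probability at most $e^{-m}$.

The frames are independent, so a block raises an alarm with probability at most
$$2^re^{-m\rho r/2}\le e^{-m\rho r/4}\le1/\gamma .$$
Hence $\mathbb E_\infty\tau\ge\gamma$.

### C.3 Detection delay

**Step 1: Drift in the presence of resets.** Let $F=F(k,x)$ be evaluated at the clock and at the anomaly's offset from the centre, before a step of the frame. Let $F^+$ be the value after the step, including any reset. On YES, (5) gives
$$F^+\le C\big(k_*+|x+B_D-z|^2\big)^\beta .$$

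Outside $\mathcal N$, we use $k_*\le k$, $|z|\le R\sqrt k$, $\beta-\lambda<1$ and (8) to get
$$\mathbb E[F^+;\mathrm{YES},\mathcal N^c]\le Ck^{-3}(k+|x|^2)^\beta\le Ck^{-2}F .$$
The constant does not depend on $T_0$. So this is at most $c_0F/(8k)$ if $T_*$ is large enough, which is our last condition on $T_*$.

On $\mathcal N$ we have $|x+B_D-z|\le T+2M$. Since $\beta<2$, (7) and (8) give
$$\mathbb E[F^+;\mathrm{YES},\mathcal N]\le Ck_*^2T^6/k\le Ck_*^2k^{\lambda/2-1}.$$
From here on, constants may also depend on $T_0$. The last bound is always at most a constant. Because $F\ge ck^\lambda$, it is at most $c_0F/(8k)$ once $k\ge k_1$, for some integer constant $k_1$. Combining these estimates with Lemma 4,
$$\mathbb E[F^+\mid\text{past}]\le F-\frac{c_0}{4k}F+C\,\mathbf 1\{k<k_1\}. \tag{9}$$

**Step 2: Many resets in one frame.** Let $\varepsilon<1$, and suppose that the frame starts with offset at most $\sqrt{\varepsilon H}$. Let $F_j$ and $k_j$ be the values after $j$ steps. Then $F_0\le C(\varepsilon H)^\lambda$, which is less than $H^\lambda$ for small $\varepsilon$.

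For the analysis, let every step run to completion. Let $\zeta\le H$ be the first $j$ at which one of the following holds:

- $m$ resets have occurred;
- at least $H$ periods have elapsed;
- $F_j\ge H^\lambda$.

The clock increases by at least one at each NO, so at most $k_1m$ of the first $\zeta$ steps start with $k<k_1$. Summing (9) gives, for large $n$,
$$\mathbb EF_\zeta+\frac{c_0}4\,\mathbb E\sum_{j<\zeta}\frac{F_j}{k_j}\le F_0+Cm\le C\varepsilon^\lambda H^\lambda,$$
where $C$ does not depend on $\varepsilon$.

For $j<\zeta$ we have $k_j\le2H$. Since $\lambda\le1$, it follows that $F_j/k_j\ge cH^{\lambda-1}$, and so $\mathbb E\zeta\le C\varepsilon^\lambda H$. By Lemma 4, the expected elapsed time is at most $2\mathbb E\zeta$. Markov's inequality now shows that the second or third condition holds at $\zeta$ with probability at most $C\varepsilon^\lambda$. Fix $\varepsilon$ so that this is at most $1/4$.

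With probability at least $3/4$, the anomaly stays within $10\sqrt H$ of its starting point for $H$ periods. So with probability at least $1/2$, it does so, $m$ resets occur within the frame, and $F_j<H^\lambda$ for all $j\le\zeta$. Call this the *good event*.

On the good event, (5) bounds the offsets by $C\sqrt H$. The aim points lie within $R\sqrt{2H}$ of the centres, and the probe radii are at most $\sqrt{2H}$. Hence every beam up to the $m$-th reset lies within $C_1\sqrt H$ of the anomaly, for a constant $C_1\ge1$.

**Step 3: The torus and the stopping rule.** Take $\varepsilon'=(4C_1\ell)^{-2}$. Couple the torus frame with the planar frame by using the same path, noise and randomization. On the good event, each beam up to the $m$-th reset lies within $n/4$ cell widths of the anomaly. For large $n$, its projection to the torus is then injective and receives the same signal. The two runs therefore agree up to that reset, and the frame is flagged.

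Wherever the anomaly is, the uniformly chosen centre falls within $\sqrt{\varepsilon H}$ of it with probability $\pi\varepsilon H\ell^2/N$. So, given any past, a frame that starts after the change is flagged with probability at least
$$\rho:=\pi\varepsilon\varepsilon'\ell^2/4 .$$

In a block that starts after the change, the fraction of flagged frames has conditional mean at least $\rho$. It is therefore at least $\rho/2$ with conditional probability at least $\rho/2$. Allowing for the block that contains $\nu$, the Lorden delay is at most
$$(1+2/\rho)\,rHw'\le C\big(N+N^{1-\lambda}\log\gamma\big),$$
where $C$ now depends on the model parameters too. This proves Proposition 5. ∎

### C.4 The base probes

Let $g$ be supported in $[-b_0,b_0]^2$, with $b_0$ an integer.

**Case (a).** Choose $S_0<q$ with $\lambda<\kappa(S_0)$. Take $w'=w$, so that the anomaly is still during a period.

A *tile* is a square of $b\times b$ cells, where $b$ is a large constant. It has $(b-2b_0)^2$ *interior* cells, obtained by removing a border of width $b_0$. An anomaly in an interior cell gives the tile the signal $\theta=\delta/b\le1$, and gives no signal to a disjoint tile. Put $a=\sqrt\theta$.

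To test a tile, use it as the beam and accumulate the log-likelihood ratios $\theta X_t-\theta^2/2$. Reject the tile when the sum is at most $-a$, and accept it when the sum is at least $\sqrt w$.

Let $t_0$ be the mean time to reach $-a$ on pure noise, ignoring the upper boundary. The Gaussian law has an increasing hazard rate, so the mean overshoot is at most $\mathbb E[G\mid G\ge0]\le2\theta$, where $G\sim\mathcal N(\theta^2/2,\theta^2)$. Wald's identity gives
$$t_0\le\frac{2(a+2\theta)}{\theta^2}.$$

Fix a small $\epsilon>0$, and let $n_w=\lfloor(1-2\epsilon)w/t_0\rfloor$. The probe at $z$ uses $n_w$ disjoint tiles. They form a fixed pattern inside a square of side $b\lceil\sqrt{n_w}\rceil$, with a corner at the cell of $z$. The probe tests them in turn, and says YES if one is accepted within the period. Any unused rounds repeat its last beam.

Since $n_w\le w$, the pattern has bounded diameter in units of $\ell=\sigma\sqrt w$. So (P1) holds with some $T_0\ge T_*$ that does not depend on $w$. By Ville's inequality, the probability of YES on pure noise is at most $we^{-\sqrt w}$. This is below $T_0^{-30p}$ for large $w$, which gives (P2).

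For (P3), suppose that the anomaly is in an interior cell of some tile. The earlier tiles see pure noise. By the law of large numbers, their tests take at most $(1-\epsilon)w$ rounds with probability $1-o(1)$ as $w\to\infty$, uniformly in the position of the occupied tile. If one of them accepts, the answer is YES anyway.

For the occupied tile, the sum ever falls to $-a$ with probability at most $e^{-a}$. It reaches $\sqrt w$ within $\epsilon w$ rounds with probability $1-o(1)$. So the answer is YES with probability at least $1-e^{-a}-o(1)$.

For a fixed anomaly position, the aim points for which it is interior to a tile fill $n_w(b-2b_0)^2$ cells, each of rescaled area $1/(\sigma^2w)$. The integral in (P3) is thus at least
$$q\,(1-2\epsilon)\Big(1-\frac{2b_0}b\Big)^2\,\frac{1-e^{-a}}{a+2\theta}-o(1).$$
The factor multiplying $q$ tends to $1$ as $\epsilon\to0$ and $b\to\infty$. Choose $\epsilon$ and $b$ so that the first term exceeds $S_0$, then choose $T_0$, and finally $w_0$. Proposition 5 proves case (a).

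**Case (b).** Take $\lambda=1$, $S_0=25>27\pi/4$, and $T_0=\max\{T_*(1,25),100\}$. These are absolute constants. Let $w'$ be any sufficiently large multiple of $w$.

The probe uses a single square beam for the whole period, centred at the cell of $z$, with side between $40\ell$ and $41\ell$ cells. It says YES if
$$\frac1{\sqrt{w'}}\sum_tX_t>\frac{\delta}{82\sigma}.$$
Property (P1) holds for large $\ell$. On pure noise, YES has probability at most $\exp\big(-\delta^2/(2\cdot82^2\sigma^2)\big)$. This is at most $T_0^{-30p}$ when $\delta^2\ge C_*\sigma^2$, for an absolute constant $C_*$.

Suppose that $|z-x|\le4$. With probability at least $1-4e^{-25}$, the anomaly moves at most $10$ units during the period, and its footprint then stays inside the beam. Given such a path, the statistic is normal with variance one and mean at least $\delta/(41\sigma)$. So YES has probability at least $1/2$, and the integral in (P3) is at least $8\pi>25$. Proposition 5 proves case (b).

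### C.5 The line

Let $d=1$, and choose $\Lambda$ with $\Lambda^2\delta^2\ge C_*\sigma^2$. Consider the planar detector of case (b) for the footprint $\Lambda g(j_1)\mathbf 1\{j_2=0\}$. Take $w'$ so large that its square beams have side $b\ge\Lambda^2$.

The learner on the line simulates an independent second coordinate $\xi'_t$ with the same law of motion. When the planar detector requests the beam $I\times I'$, the learner plays $I$ and observes $X_t$. It passes on
$$\vartheta X_t+\sqrt{1-\vartheta^2}\,W'_t,\qquad\vartheta=\Lambda b^{-1/2}\,\mathbf 1\{[\xi_t']\in I'\}\le1,$$
where $W'_t$ is a fresh standard normal variable.

Given both paths and the past, this has exactly the law of the planar observation, before and after the change. The planar delay bound holds given any past and any starting position. Since the planar torus has $n^2=N^2$ cells, we obtain $\mathcal J(N,\gamma)\le C(N^2+\log\gamma)$. This completes the proof of Theorem 3. ∎

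## D Discussion and Future Work

For a static anomaly, learning where to look is a lower-order cost. For a diffusing anomaly it can dominate the delay, and the plane is the critical dimension.

The lower bound holds for every $w$, but we match its exponent and critical value only as $w\to\infty$. For fixed $w$ we prove that a transition exists, and leave its exact location and the behavior at the critical point open. The constants in Algorithm 1 are very large, so it serves to establish the fundamental limit. It would be useful to know whether a simple rule based on the posterior position attains the same exponent. Other natural directions are non-Gaussian steps, sensors restricted to single cells, and unknown diffusivity.
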